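# How much must a distance function know? An information–time trade-off in drift analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drift proof for the (1+1) EA on linear functions chooses its distance function after looking at the weights. This paper asks how many bits of information about the weights that choice requires. We consider positive weights and arbitrary functions of the current string that satisfy the additive drift condition at every non-optimal string. For mutation probability $1/n$ and $1\le b\le n$, the best time bound obtainable with $b$ bits is
$$\Theta\Big(\frac{n^2}{b}\ln\Big(1+\frac b{\sqrt n}\Big)\Big).$$
For mutation probability $\chi/n$ with constant $\chi>1$, $O(n)$ bits give the bound $O(n\ln n)$, and every subexponential bound needs $\Omega(n)$ bits. Finally, no single distance function proves a subexponential bound for both OneMax and BinVal when $\chi\ge3$ and ties are accepted, or when $\chi\ge16$ and ties are rejected.

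**Key words:** distance functions, drift analysis, evolutionary algorithms, first hitting time, linear functions

## 1. Introduction

Drift analysis bounds the computation time of an evolutionary algorithm (EA) by means of a distance function that decreases on average in every generation. A perfect distance function always exists, namely the mean first hitting time, but it depends on the whole problem. The method is useful when a function that depends on much less will do.

He and Yao (2004) analysed the (1+1) EA on linear functions twice. A multiple of the Hamming distance, which uses no information about the weights, gave them $O(n^3)$. A second function, which extends one of Droste et al. (2002), gave $O(n\ln n)$. It needs to know which half of the positions is heavier, and this is about $n$ bits of information. Are so many bits necessary, and what can be proved with fewer?

Earlier work settles the case of no information. Jansen (2007) and Colin et al. (2014) obtained time $\Theta(n^{3/2})$ for a pessimistic model of selection, and Kaufmann et al. (2024) showed that linear weights which change in each generation attain this time. For other mutation probabilities $\chi/n$, Doerr and Goldberg (2013) and Witt (2013) proved $O(n\ln n)$ with functions built from the numerical weights. Doerr et al. (2012) showed that, if $\chi>2.2$ and ties are accepted, no single *linear* function has non-negative drift for all sorted weight vectors. They also ruled out logarithms of linear functions for $n=100$ and $\chi\ge4$. Their results do not exclude functions of other forms.

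We determine the whole trade-off between information and time at mutation probability $1/n$, up to constant factors. For constant $\chi>1$, we show that the best bound falls from exponential to $O(n\ln n)$ when the information grows by a constant factor. We also remove the restriction on the form of the function from the theorem of Doerr et al., for $\chi\ge3$. All our lower bounds hold for arbitrary functions of the current string, provided that the drift condition is required at every non-optimal string.

Section 2 gives the model and Section 3 two tools for lower bounds. Section 4 treats mutation probability $1/n$, Section 5 treats other mutation probabilities, and Section 6 concludes. Proofs are in the appendix.

## 2. Mathematical model

The problem is to maximise $f(s)=\sum_{i=1}^n w_is_i$ over binary strings, where all $w_i>0$. The weights need not be sorted. We identify a string with the set $Z\subseteq[n]=\{1,\dots,n\}$ of its zero positions, so the optimum is $\emptyset$. For a vector $g$ and a set $X$, write $g(X)=\sum_{i\in X}g_i$.

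Let $p=\chi/n$, where $\chi>0$ is a constant and $n$ is sufficiently large. Generation $t$ consists of two steps.

**Mutation:** Draw a mask $M_t\subseteq[n]$ that contains each position independently with probability $p$. Put $I=M_t\cap Z_t$ and $J=M_t\setminus Z_t$.

**Selection:** If $w(I)>w(J)$, then $Z_{t+1}=Z_t\,\triangle\,M_t$. Otherwise $Z_{t+1}=Z_t$.

This is the *strict* selection used by He and Yao. *Non-strict* selection also accepts the offspring when $w(I)=w(J)$. Statements hold for both rules unless one is named. Let $\tau=\min\{t:Z_t=\emptyset\}$.

A *distance function* is any function $V\ge0$ on subsets of $[n]$ with $V(\emptyset)=0$. Its *height* is $\max_ZV(Z)$. We say that $V$ *certifies* $w$ if, for the EA with weights $w$,
$$\mathbf E[V(Z_t)-V(Z_{t+1})\mid Z_t=Z]\ge1\qquad\text{for every }Z\ne\emptyset. \tag{1}$$
The height is then an upper bound on $\mathbf E[\tau]$. The multiplicative and variable drift bounds on $\mathbf E[\tau]$ reduce to (1) by rescaling the distance (Lengler, 2020).

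Using $b$ bits of information means choosing among $2^b$ functions. Accordingly, let $T_\chi(n,b)$ be the infimum of all $T$ with the following property:

> There is a list of at most $2^b$ distance functions, each of height at most $T$, such that every positive weight vector is certified by some member of the list.

We impose no restriction on the form of the functions or on the cost of computing them. Clearly $T_\chi(n,b)$ is non-increasing in $b$. Also
$$T_\chi(n,b)=\Omega(n\ln n)\qquad\text{for every }b, \tag{2}$$
because a run started at $Z_0=[n]$ must flip every position.

## 3. Drift analysis for families of problems

A function that certifies several problems also bounds the time of a run that switches among them. This is the familiar principle of common Lyapunov functions (Liberzon, 2003).

LEMMA 1. *Let $V$ certify every member of a family of weight vectors. In each generation, before the mask is drawn, let a member be chosen using the past and any independent randomness. Then, for every bounded stopping time $\sigma$,*
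$$V(Z_0)\ge\mathbf E[\min(\sigma,\tau)]+\mathbf E[V(Z_\sigma)].$$

Indeed, $V(Z_t)+\min(t,\tau)$ is a supermartingale by (1).

A *ranking* is a permutation $\pi$ of $[n]$, which we identify with the weights $w_i=2^{n-\pi(i)}$. Under these weights, a non-empty mask is accepted exactly when its position of smallest rank is a zero. In a list of $2^b$ functions, some member certifies at least a fraction $2^{-b}$ of all rankings. We know nothing else about this family, but its size already forces it to contain rankings that place a typical small set near the top.

LEMMA 2. *Let $b\ge1$, and let $F$ be a set of at least $2^{-b}n!$ rankings. Define*
$$R(Y)=\min_{\pi\in F}\sum_{i\in Y}\pi(i).$$

1. *If $B\subseteq[n]$, $|B|\ge n/2$, and $Y$ is a uniformly random $m$-subset of $B$, then $\mathbf E[R(Y)]\le72m(m+b)$.*
2. *There is a set $H\subseteq[n]$ with $|H|\ge n-32b$ such that a uniformly random $\pi\in F$ satisfies $\mathbf P(\pi(i)\le n/2)\ge1/40$ for each $i\in H$.*

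The proof uses a coordinate-by-coordinate entropy coupling in the style of Marton (1996).

## 4. The trade-off for mutation probability $1/n$

### 4.1. *Distance functions that use $b$ bits*

Let $1\le b\le n$ be an integer. Fix a partition of $[n]$ into $b$ blocks whose sizes differ by at most one. Put $k=\lfloor b/2\rfloor$ and $\varepsilon=k/(10n)$. For each union $S$ of $k$ blocks, define
$$V_S(Z)=\Phi\big(|Z|+\varepsilon|Z\cap S|\big),\qquad 
\Phi(x)=1000\,n\int_0^x\ln\Big(1+\frac n{y(y+b)}\Big)\,dy. \tag{3}$$
There are at most $2^b$ such functions. The two-valued coefficients follow Droste et al. (2002) and He and Yao (2004).

THEOREM 1. *Let $\chi=1$ and $1\le b\le n$. If $S$ contains $k$ positions of largest weight, then $V_S$ certifies $w$. Consequently,*
$$T_1(n,b)=O\Big(\frac{n^2}b\ln\Big(1+\frac b{\sqrt n}\Big)\Big).$$

For $b=1$ the list consists of a single function of the Hamming distance. For $b=n$ the set $S$ is the heavier half of the positions.

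### 4.2. *A matching lower bound*

THEOREM 2. *Uniformly for $1\le b\le n$,*
$$T_1(n,b)=\Omega\Big(\frac{n^2}b\ln\Big(1+\frac b{\sqrt n}\Big)\Big).$$

Thus a bound $o(n^{3/2})$ can be certified if and only if $b/\sqrt n\to\infty$. The true order $n\ln n$ can be certified if and only if $b=\Omega(n)$. In particular, the second function of He and Yao uses the least possible information, up to a constant factor.

The idea of the proof is as follows. If the zeros have ranks $O(b)$, a flipped zero is replaced on average by $1-O(b/n)$ new zeros at nearly random positions. Lemma 2 allows us to switch to a ranking in which these again have average rank $O(b)$. Each reduction of the number of zeros by a constant factor, between $b$ and $\sqrt n$, then takes $\Omega(n^2/b)$ generations. The difficulty is that switching biases the positions of the zeros. We therefore choose the rankings for an auxiliary set that is exactly uniform given its size, and show that it keeps a large overlap with the zeros.

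## 5. Other mutation probabilities: a classification

### 5.1. *The amount of information*

For $\chi<1$, the Hamming distance has multiplicative drift on every strictly monotone function (Doerr et al., 2013), so $T_\chi(n,0)=\Theta(n\ln n)$. For general $\chi$, rounding the function of Witt (2013) gives the next result.

THEOREM 3. *For every constant $\chi>0$ there is a constant $\beta$ such that $T_\chi(n,\lceil\beta n\rceil)=O(n\ln n)$. If the order of the weights is fixed, a list of $O(1)$ functions of height $O(n\ln n)$ suffices.*

Above $\chi=1$, a linear amount of information is needed even for a polynomial bound.

THEOREM 4. *For every constant $\chi>1$ there is a constant $\alpha>0$ such that $T_\chi(n,\lfloor\alpha n\rfloor)\ge e^{\Omega(n)}$.*

The mutation probabilities therefore fall into three classes.

| | Bits for a polynomial bound | Bits for $O(n\ln n)$ |
|---|---|---|
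| $\chi<1$ | $0$ | $0$ |
| $\chi=1$ | $0$ | $\Theta(n)$ |
| $\chi>1$ | $\Theta(n)$ | $\Theta(n)$ |

### 5.2. *The kind of information*

The order of the weights carries $\Theta(n\ln n)$ bits, more than Theorem 3 needs. For large $\chi$ it is nevertheless insufficient. Consider OneMax ($w_i=1$) and BinVal ($w_i=2^{n-i}$), both of which have non-increasing weights.

THEOREM 5. *Let $\chi$ be a constant, with $\chi\ge3$ for non-strict selection or $\chi\ge16$ for strict selection. Every distance function that certifies both OneMax and BinVal has height at least $e^{\Omega(n)}$.*

So for sorted weights and these $\chi$, constantly many functions prove $O(n\ln n)$, whereas one function cannot prove any subexponential bound.

Doerr et al. (2012) used the same two problems against linear distance functions. Exponential times under switching are known for two linear functions with opposite weight orders (Janett and Lengler, 2023) and for randomly permuted weights (Hasebe et al., 2026). In Theorem 5 the two problems share an order.

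## 6. Conclusions and discussions

The two analyses of linear functions by He and Yao correspond to the two ends of a trade-off between information and time. Theorems 1 and 2 determine this trade-off up to constant factors, and show that concave functions of two-valued linear forms are optimal throughout.

Our lower bounds concern proofs through condition (1). The EA itself takes expected time $O(n\ln n)$ on each fixed linear function. Arguments that average the drift over the distribution of the current string, such as that of Jägersküpper (2011), lie outside the model.

We have not determined the leading constant of $T_1(n,b)$, the best constants $\alpha$ and $\beta$, or the least $\chi$ for which Theorem 5 holds.

## Appendix

We write $\mathbf E_t$ for the expectation given everything determined before $M_t$ is drawn.

**Proof of Lemma 2.**

Let $U$ be uniform on the set of points of $[0,1]^n$ whose coordinates, ranked increasingly, give a member of $F$. This set has volume at least $2^{-b}$. The ranking $\pi$ of $U$ is uniform on $F$. The order statistics of $U$ have the same law as those of $n$ independent uniform variables, since for such variables the ranking and the order statistics are independent.

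Let $K=\max_{0\le k\le n}\big(|\{j:U_j\le k/n\}|-3k\big)\ge0$. For $s>0$, the exponential Markov inequality gives
$$\mathbf P(K\ge s)\le\sum_{k\ge1}e^{(e-1)k-3k-s}\le e^{-s}.$$
Hence $\mathbf E[K^2]\le2$. Taking $k=\lceil nU_i\rceil$ in the definition of $K$ gives
$$\pi(i)\le3nU_i+3+K. \tag{4}$$

Let $\nu_i$ be the conditional law of $U_i$ given $U_1,\dots,U_{i-1}$. Let $D_i$ be its relative entropy with respect to the uniform law on $[0,1]$. By the chain rule, $\sum_i\mathbf E[D_i]=\ln(n!/|F|)\le b$.

Apply the variational inequality $D_i\ge\int\psi\,d\nu_i-\ln\int_0^1e^{\psi}$ with $\psi=-\mathbf 1_{[0,a]}$. Since $-\ln(1-a(1-1/e))\ge a/2$, we obtain
$$a\le2\big(\nu_i[0,a]+D_i\big)\qquad\text{for all }a\in[0,1]. \tag{5}$$

(1) We may assume $m\ge1$. Put $q=m/|B|$, so that $m\le qn\le2m$. Let $a_i$ be the least number with $\nu_i[0,a_i]=q$, and let $W=\{i:U_i\le a_i\}$. Given the earlier coordinates, $i$ belongs to $W$ with probability exactly $q$. So $W$ contains each position independently with probability $q$. By (5),
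$$\mathbf E\sum_{i\in W}U_i\le q\sum_i\mathbf E[a_i]\le2q(qn+b).$$
Since $\mathbf E|W|^2\le2(qn)^2$, the Cauchy–Schwarz inequality gives $\mathbf E[K|W|]\le2qn$. Then (4) yields
$$\mathbf E[R(W)]\le6qn(qn+b)+5qn\le36m(m+b).$$

The variable $|W\cap B|$ is binomial with integer mean $m$, so it is at least $m$ with probability at least $1/2$. On that event, a random $m$-subset of $W\cap B$ is a uniform $m$-subset of $B$. As $R$ is increasing under inclusion, $\mathbf E[R(Y)]\le2\mathbf E[R(W)]$.

(2) Let $H=\{i:\mathbf E[D_i]\le1/32\}$, so that $|H|\ge n-32b$. For $i\in H$, taking expectations in (5) with $a=1/8$ gives $\mathbf P(U_i\le1/8)\ge1/32$. By (4),
$$\mathbf P(\pi(i)\le n/2)\ge1/32-e^{3-n/8}\ge1/40. \qquad\square$$

**Proof of Theorem 1.**

Let $L$ be a set of $k$ heaviest positions. It meets at most $k$ blocks, so some admissible $S$ contains it. Put $g_i=1+\varepsilon$ on $S$ and $g_i=1$ elsewhere. At least $(b/2)\lfloor n/b\rfloor\ge n/4$ positions lie outside $S$. Hence $g([n])/n\le1+3\varepsilon/4$.

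Fix $Z_t=Z\ne\emptyset$ and put $x=g(Z)$, so that $|Z|\le x\le1.05|Z|$.

We first estimate the drift of $g$. Nothing changes if $I=\emptyset$, so condition on a set $I\ne\emptyset$. For $Q\supseteq Z$, let $\mathcal A_Q$ be the event that the offspring is accepted and $J\cap Q=\emptyset$. It contains the event $J=\emptyset$, so its probability is at least $1/e$. It is preserved when an element is removed from $J$, so $\mathbf P(j\in J\mid I,\mathcal A_Q)\le1/n$ for $j\notin Q$. Thus
$$\mathbf E[g(I)-g(J)\mid I,\mathcal A_Q]\ge g(I)-1-\frac{3\varepsilon}4+\frac{g(Q)}n. \tag{6}$$

**Case 1: $g(I)\ge1+\varepsilon$.** Take $Q=Z$. By (6), the mean decrease of $g$ given $I$ is at least $e^{-1}(\varepsilon/4+x/n)$.

**Case 2: $I=\{i\}$ with $i\notin S$.** Take $Q=Z\cup L$, so that $g(Q)\ge(x+k)/2$. By (6), the event $\mathcal A_Q$ contributes at least $e^{-1}(17\varepsilon/4+x/(2n))$.

In any other accepted step, $J$ contains some $j\in L$. Since $w_j\ge w_i$, this forces $J=\{j\}$. Such steps raise $g$ by $\varepsilon$ and have conditional probability at most $k/n\le1/2$. They contribute at least $-\varepsilon/2$.

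In both cases the mean decrease given $I$ is at least
$$e^{-1}\Big(\frac\varepsilon4+\frac x{2n}\Big)\ge\frac{x+b}{80en}.$$
Since $\mathbf P(I\ne\emptyset)\ge(1-1/e)|Z|/n\ge x/(2n)$, we get
$$\mathbf E_t[x-g(Z_{t+1})]\ge\frac{x(x+b)}{500n^2}. \tag{7}$$

Next we estimate the drift of $V_S$. Write
$$\Phi(x)-\Phi(x')=\Phi'(x)(x-x')+\rho(x'),$$
where $\rho\ge0$ because $\Phi$ is concave.

If $x(x+b)\ge n$, then $\Phi'(x)\ge500n^2/(x(x+b))$, and (7) gives (1).

If $x(x+b)<n$, then for $0<y\le x$,
$$-\Phi''(y)=\frac{1000n^2(2y+b)}{y(y+b)\,(n+y(y+b))}\ge\frac{500n}x.$$
So $\rho(x')\ge250n/x$ whenever $x'\le x-1$. With probability at least $|Z|/(en)\ge x/(3n)$, the mask consists of a single zero. Hence $\rho$ has mean greater than one. The linear term has non-negative mean by (7), and (1) follows.

It remains to bound the height. If $b\le\sqrt n$, the integral in (3) is at most $\int_0^\infty\ln(1+n/y^2)\,dy=O(\sqrt n)$. If $b>\sqrt n$, it is at most
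$$\int_0^{n/b}\ln\Big(1+\frac n{by}\Big)dy+\int_{n/b}^\infty\frac{n\,dy}{y(y+b)}=\frac nb\Big(2\ln2+\ln\Big(1+\frac{b^2}n\Big)\Big).$$
Both bounds are $O\big((n/b)\ln(1+b/\sqrt n)\big)$. $\square$

**A switching run for Theorems 2 and 4.**

Let $\chi\ge1$, and let $l\le b\le n/136$ be positive integers. From a list as in the definition of $T_\chi(n,b)$, take a function $V$ that certifies a set $F$ of at least $2^{-b}n!$ rankings. Take $R$ and $H$ from Lemma 2, and put
$$v(l)=\min\{V(Z):|Z\cap H|\ge l\}.$$

Let $Z_0$ attain this minimum. If $|Z_0\cap H|>2l$, then $V$ can decrease only when $|M_0|\ge l$, which has probability at most $\chi^l/l!$. Condition (1) then forces $v(l)\ge l!/\chi^l$. In both proofs below we may assume that $v(l)$ is smaller than this, so $|Z_0\cap H|\le2l$.

Choose $A\subseteq Z_0\cap H$ with $|A|=l$, and put $B=H\setminus Z_0$. Then
$$|Z_0|\le34b,\qquad n-|B|\le34b\le n/4.$$
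Starting from $Z_0$, choose the rankings in two stages.

*Stage 1 ($0\le t<n$).* Choose the $\pi_t$ independently and uniformly from $F$. At the end, let $Y_n$ be the union of the sets $M_t\cap B$ over those $t<n$ for which $M_t$ meets $A$.

*Stage 2 ($t\ge n$).* Choose a ranking $\pi_t\in F$ that attains $R(Y_t)$. Put $Y_{t+1}=Y_t\triangle(M_t\cap B)$ if $M_t$ meets $Y_t$, and $Y_{t+1}=Y_t$ otherwise.

The set $Y_t$ depends only on the masks, and its definition commutes with permutations of $B$. Given its size, it is therefore a uniform subset of $B$, and Lemma 2 gives
$$\mathbf E\big[R(Y_t)\bigm||Y_t|\big]\le72|Y_t|(|Y_t|+b). \tag{8}$$
Let $G_t=Y_t\cap Z_t$, which is a subset of $Z_t\cap H$. We need three further estimates.

*The initial overlap.* Let $N$ count the times $t<n$ with both of these properties:

- $M_t=\{a,j\}$ for some $a\in A$ and $j\in B$ with $\pi_t(a)<\pi_t(j)$;
- $M_t$ is disjoint from all other masks of Stage 1.

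Each such step is accepted and contributes a distinct element $j$ to $G_n$. So $|G_n|\ge N$. If $\pi_t(a)\le n/2$, at least $n/4$ positions of $B$ have larger rank than $a$. By part 2 of Lemma 2,
$$\mathbf E[N]\ge n\,l\,\frac n{160}\,p^2(1-p)^{3n}\ge4\gamma l,\qquad\text{where }\gamma=\frac{e^{-3\chi}}{1000}. \tag{9}$$

*The sizes.* We have
$$|Y_n|\le N':=\sum_{t<n}\mathbf 1\{M_t\cap A\ne\emptyset\}\,|M_t\cap B|.$$
The terms are independent, and $\mathbf E[N']\le\chi^2l$. For $\chi=1$ the variance of $N'$ is at most $2l$.

Let $X_t$ denote either $Z_t$ (for $t\ge0$) or $Y_t$ (for $t\ge n$). Examine the positions in order of rank in the first case, and examine the elements of $Y_t$ first in the second case. The set changes only if the first flipped position lies in $X_t$, which has probability at most $p|X_t|$. That position is then removed, and on average at most $\chi$ positions are added. Hence
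$$\mathbf E_t\big[|X_{t+1}|-|X_t|\big]\le(\chi-1)p|X_t|. \tag{10}$$
For $\chi=1$ we have $\mathbf E[|M_t|^2\mid i\in M_t]\le5$ for each $i$. Together with (10), this gives
$$\mathbf E_t\big[|X_{t+1}|^2-|X_t|^2\big]\le5|X_t|/n. \tag{11}$$

*The drift of the overlap.* For $t\ge n$, put $d_t=n-|B|+|Y_t|+|Z_t|$. An element can leave $G_t$ only if it is flipped, so the mean number of losses is at most $p|G_t|$.

Let $z\in G_t$ have rank $r$. With probability $p(1-p)^{r-1}$ it is the flipped position of smallest rank. In that case both sets are updated, and every flipped position of $B\setminus(Y_t\cup Z_t)$ enters $G_{t+1}$. The mean gain from this event is at least
$$p(1-p)^{r-1}\,\chi\max\Big\{0,\,1-\frac{r+d_t}n\Big\}\ge p\chi\Big(1-\frac{(\chi+1)r+d_t}n\Big).$$
These events are disjoint for different $z$, and the ranks in $G_t$ sum to at most $R(Y_t)$. Therefore
$$\mathbf E_t\big[|G_{t+1}|-|G_t|\big]\ge(\chi-1)p|G_t|-p^2\big((\chi+1)R(Y_t)+d_t|Y_t|\big). \tag{12}$$

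**Proof of Theorem 2.**

For $b>n/136$ the claim follows from (2). For $b<\sqrt n$ it follows by monotonicity from the case $b=\lceil\sqrt n\rceil$. So let $\sqrt n\le l\le b\le n/136$.

We may assume that $V$ has height at most $n^2$, which is less than $l!$. Use the switching run with $\chi=1$, and put $s=\lfloor\eta n^2/b\rfloor$ for a constant $\eta\le1$ chosen below. Note that $s/n\le\sqrt n\le l$.

By (10) and (11), every stopping time $\sigma$ with $n\le\sigma\le n+s$ satisfies
$$\mathbf E|Y_\sigma|\le l,\qquad \mathbf E|Y_\sigma|^2\le3l^2+5sl/n\le8l^2,\qquad \mathbf E|Z_\sigma|^2=O(b^2). \tag{13}$$
By (8), (13) and the Cauchy–Schwarz inequality, there is an absolute constant $C\ge1$ such that
$$\mathbf E\big[2R(Y_t)+d_t|Y_t|\big]\le Clb\qquad(n\le t\le n+s).$$

Choose $\eta=\gamma/C$. Let $\sigma$ be the first time $t\ge n$ with $|Z_t\cap H|\le2\gamma l$, or $n+s$ if that is earlier. From (9) and (12),
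$$\mathbf E|G_\sigma|\ge4\gamma l-sClb/n^2\ge3\gamma l.$$
If $\sigma<n+s$, then $|G_\sigma|\le2\gamma l$. Hence, using (13),
$$\gamma l\le\mathbf E\big[|G_\sigma|\,\mathbf 1\{\sigma=n+s\}\big]\le\sqrt{8l^2\,\mathbf P(\sigma=n+s)}.$$
So $\sigma=n+s$ with probability at least $\gamma^2/8$. On this event $\tau\ge n+s$, and therefore
$$\mathbf E[\min(\sigma,\tau)]\ge\gamma^2s/8.$$

We next show that $|Z_\sigma\cap H|\ge\gamma l$, except with probability $e^{-\Omega(\sqrt n)}$. The number of positions of $A$ that lie in no mask of Stage 1 is binomial with mean at least $l/4$. By Chernoff's bound, $|Z_n\cap H|>2\gamma l$ except with probability $e^{-\Omega(l)}$. A later fall from above $2\gamma l$ to below $\gamma l$ in one step requires a mask of size at least $\gamma l$. Such a mask occurs within $s$ steps with probability at most $n^2/\lceil\gamma l\rceil!$.

Lemma 1 and the bound $n^2$ on the height now give
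$$v(l)\ge\frac{\gamma^2s}8+\big(1-e^{-\Omega(\sqrt n)}\big)\,v(\lceil\gamma l\rceil)\ge v(\lceil\gamma l\rceil)+\Omega(n^2/b).$$
The constants do not depend on $l$ or $b$. Starting from $l=b$, this inequality can be applied at least $1+\lfloor\log_{1/\gamma}(b/\sqrt n)\rfloor$ times. Thus $v(b)=\Omega\big((n^2/b)\ln(1+b/\sqrt n)\big)$. $\square$

**Proof of Theorem 3.**

We first repeat the argument of Witt (2013) in a form that covers both selection rules. Number the positions so that $w_1\le\dots\le w_n$, and put
$$\theta=(1-p)^{n-1},\quad\lambda_i=(1+2p/\theta)^{i-1},\quad g_1=1,\quad g_i=\min\{\lambda_i,\ g_{i-1}w_i/w_{i-1}\}.$$
Then $g_i$ is non-decreasing and $g_i/w_i$ is non-increasing. Moreover $\theta=\Omega(1)$, and $1\le g_i\le\Lambda$ for a constant $\Lambda$.

Consider the event $\max I=i$. Let $k\le i$ be the largest index with $g_k=\lambda_k$. The ratio $g_j/w_j$ has a common value $\rho$ for $k\le j\le i$. If the offspring is accepted, then
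$$g(I)\ge\rho\,w(I)\ge\rho\,w(J)\ge g(J\cap[k,n]).$$
So $g$ increases by at most $g(J\cap[1,k-1])$. This quantity is independent of $I$ and has mean at most $p\sum_{j<k}\lambda_j\le\theta g_i/2$.

The event $\max I=i$ has probability at most $p$. It includes the mask $\{i\}$, which has probability $p\theta$ and lowers $g$ by $g_i$. Summing over $i\in Z$, the mean decrease of $g$ is at least $p\theta g(Z)/2$.

We now round the coefficients. Fix an integer constant $m\ge12\chi\Lambda/\theta$, and cut $[n]$ into $m$ fixed intervals of length at most $2n/m$. Let $\tilde g_i$ be the largest coefficient in the interval of $i$, rounded up to a multiple of $1/m$.

The vector $h=\tilde g-g$ is non-negative, and $h([n])\le3\Lambda n/m$. The mean increase of $h(Z)$ is at most
$$\mathbf P(I\ne\emptyset)\,\mathbf E[h(J)]\le p|Z|\cdot3\chi\Lambda/m\le p\theta|Z|/4.$$
Thus $\tilde g(Z)$ has mean decrease at least $p\theta|Z|/4$. By concavity, $\ln(1+\tilde g(Z))$ has mean decrease at least $p\theta/(4\Lambda+8)$. Hence $Cn\ln(1+\tilde g(Z))$ certifies $w$, for a constant $C$ depending only on $\chi$.

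Each $\tilde g_i$ takes one of at most $(\Lambda+1)m$ values. So there are at most $((\Lambda+1)m)^n$ vectors $\tilde g$ in all, and at most $((\Lambda+1)m)^m$ for a fixed order. $\square$

**Proof of Theorem 4.**

Put $\kappa=\chi(\chi-1)\gamma$ and $r=\lceil1/\kappa\rceil$. Let $l=b=\lfloor\alpha n\rfloor$, where the constant $\alpha\le1/136$ is chosen below. If $v(l)\ge l!/\chi^l$, there is nothing to prove. Otherwise use the switching run up to time $(r+1)n$.

Consider a martingale whose increment in step $t$ is at most $|M_t|+\chi$ in absolute value. Since $|M_t|$ has bounded exponential moments, the conditional moment generating function of each increment is at most $e^{O(\lambda^2)}$ for $|\lambda|\le1$. By the exponential maximal inequality, the martingale stays within $\gamma l$ of its initial value throughout the run, except with probability $e^{-\Omega(n)}$.

This applies to the martingale parts of $|Z_t|$, $|Y_t|$ and $|G_t|$, and to the centred partial sums of $N'$. It also applies to the Doob martingale of $N$, because replacing $M_t$ by $\emptyset$ changes $N$ by at most $|M_t|$ and removes its dependence on $\pi_t$.

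Exchanging one element of a set changes $R$ by at most $n$. Condition on $|Y_t|$, reveal the elements of $Y_t$ in random order, and apply Azuma's inequality with (8). This gives
$$R(Y_t)\le72|Y_t|(|Y_t|+l)+l^2, \tag{14}$$
except with probability $\exp(-l^4/(2n^3))$ for each $t$.

With probability $1-e^{-\Omega(n)}$ all these estimates hold together, and we argue on that event. Then $|G_n|\ge3\gamma l$ and $|Y_n|\le(\chi^2+1)l$. By (10) and the discrete Gronwall inequality,
$$|Y_t|,\ |Z_t|\le(\chi^2+35)\,e^{\chi^2(r+1)}\,l$$
throughout the run. With (14), the term subtracted in (12) is at most $Cl^2/n^2\le C\alpha l/n$, where $C$ depends on $\chi$ but not on $\alpha$.

Choose $\alpha\le\kappa/C$. Whenever $|G_t|\ge2\gamma l$, the right side of (12) is then at least $\kappa l/n$. Induction on $t$, using the bound on the martingale part, gives
$$|G_t|\ge2\gamma l+(t-n)\kappa l/n\qquad(n\le t\le(r+1)n).$$
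So $|Z_t\cap H|\ge l$ at the end of the run. Lemma 1 yields
$$v(l)\ge1+\big(1-e^{-\Omega(n)}\big)v(l),$$
and hence $v(l)\ge e^{\Omega(n)}$. $\square$

**Proof of Theorem 5.**

It suffices to find coefficients $g_i\in[1,6]$ and constants $0<a<a'<1$ with the following property. Whenever $an\le g(Z)\le a'n$, some possibly random choice between OneMax and BinVal makes the mean increase of $g$ at least a positive constant.

To see this, we use the exponential argument of Hajek (1982). A step changes $g$ by at most $6|M_t|$. So for a small constant $\lambda>0$, and whenever $g(Z_t)\ge an$,
$$\mathbf E_t\big[e^{-\lambda g(Z_{t+1})}\big]\le e^{-\lambda g(Z_t)}+O(e^{-\lambda a'n}),$$
where the expectation here also averages over the choice. Starting from $[n]$, the probability that $g$ falls below $an$ within $t$ steps is $O(t)e^{-\lambda(a'-a)n}$. Lemma 1 then gives $V([n])\ge e^{\Omega(n)}$.

Put $u=p|Z|$ and $y_i=p(n-i)$. Under BinVal, the mean increase of $g$ is exactly
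$$\sum_{i\in Z}p(1-p)^{i-1}\Big(-g_i+p\sum_{j>i}g_j-2p\sum_{j>i,\ j\in Z}g_j\Big), \tag{15}$$
and $(1-p)^{i-1}=e^{y_i-\chi}+o(1)$ uniformly in $i$.

**Case 1: non-strict selection and $\chi\ge3$.** Let
$$\varphi(y)=1+\tfrac16\min(y,3)^3,\qquad\Psi(y)=\int_0^y\varphi,\qquad g_i=\varphi(y_i).$$
Up to an error $O(u^2)+o(1)$, expression (15) equals
$$pe^{-\chi}\sum_{i\in Z}e^{y_i}\big(\Psi(y_i)-\varphi(y_i)\big).$$

Under OneMax, masks with $|I|\ge2$ contribute $O(u^2)$. A mask with $|I|=1$ is accepted exactly when $|J|\le1$. Up to the same error, the mean increase is therefore
$$pe^{-\chi}\sum_{i\in Z}\big(\Psi(\chi)-(1+\chi)\varphi(y_i)\big).$$

Choose OneMax with probability $1/3$ and BinVal with probability $2/3$. The main term becomes $\frac23pe^{-\chi}\sum_{i\in Z}Q(y_i)$, where
$$Q(y)=\tfrac12\big(\Psi(\chi)-(1+\chi)\varphi(y)\big)+e^y\big(\Psi(y)-\varphi(y)\big).$$

We claim that $Q\ge3/16$. The function is non-decreasing in $\chi\ge3$. It is increasing in $y\ge3$, since $\Psi(3)>\varphi(3)$. So we may take $\chi=3$ and $0\le y\le3$. Then $Q(0)=3/16$ and
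$$Q'(y)=ye^y\Big(1-\frac y2+\frac{y^3}{24}-ye^{-y}\Big).$$
For $y\le1.6$, the cubic polynomial here exceeds $0.37>1/e\ge ye^{-y}$. For $y\ge1.6$, it is at least $1/3>ye^{-y}$. Thus $Q'\ge0$, which proves the claim.

The mean increase of $g$ is therefore at least $ue^{-\chi}/8-O(u^2)-o(1)$. A sufficiently small $a$ and $a'=2a$ have the required property.

**Case 2: strict selection and $\chi\ge16$.** Call the first $\lceil n/2\rceil$ positions *left* and the others *right*. Let $g_i=5$ on the left and $g_i=1$ on the right. Take $a=0.99/\chi$ and $a'=1/\chi$, so that $0.99\le p\,g(Z)\le1$. Let $u_L$ be $p$ times the number of left zeros. Then $p\,g(Z)=u+4u_L$.

If $u_L\ge0.01$, choose BinVal. For a left zero, the bracket in (15) is at least $\chi/2-7-o(1)\ge1-o(1)$. For a right zero it is at least $y_i-3$, and $e^y(y-3)\ge-e^2$ for all $y$. So (15) is at least
$$0.01e^{-\chi/2}-e^{2-\chi}-o(1),$$
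which is bounded below by a positive constant for $\chi\ge16$.

If $u_L<0.01$, choose OneMax. Now $0.95\le u\le1$. The zeros have mean coefficient at most $1.06$, and the ones have mean coefficient at least $3$. Acceptance depends only on $|I|$ and $|J|$, and the sets $I$ and $J$ are uniform given their sizes. Also $\mathbf E[\,|I|\mid|I|>j\,]\le j+2$, since on average at most $u$ further zeros flip after the $(j+1)$-th. The mean increase of $g$ is thus at least
$$\sum_{j\ge0}\mathbf P(|J|=j)\,\mathbf P(|I|>j)\,\big(3j-1.06(j+2)\big).$$

The terms with $j\ge3$ are non-negative. The variables $|I|$ and $|J|$ are asymptotically Poisson with means $u$ and $\mu=\chi-u\ge15$, and $\mathbf P(|I|\ge3)\ge0.07$. The first three terms sum to at least
$$e^{-\mu}\big(-2.12-0.18\mu+0.0616\mu^2\big)-o(1)\ge9e^{-\chi}-o(1).$$
This proves the required property. $\square$
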